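\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,tcolorbox,parskip}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{mydef}{Definition}[section]

\def\S{\mathbb{S}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cH{\mathcal{H}}
\def\cC{\mathcal{C}}
\def\cM{\mathcal{M}}
\def\dd{\,\mathrm{d}}

\title{\sc Spectral Gaps, Kakeya Sets and Kernel Cubature over Hyperspheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An isotropic kernel on the $d$-dimensional sphere reproduces the Sobolev space of order $\beta$ when its Schoenberg coefficients obey a two-sided power law. Optimal cubature with $n$ nodes then has worst case error of order $n^{-\beta/d}$. We determine the sets of degrees on which the lower half of this law can be waived. For $d\ge2$ the rate is guaranteed if and only if the set contains finitely many even degrees. Deleting any infinite set of even degrees, however sparse, brings the error down to $o(n^{-\beta/d})$. This is false on the circle. The proof uses Kakeya sets to show that the spherical harmonics of any infinite set of even degrees span a dense subspace of the even functions in $L_r$, for $0<r<1$. With wider gaps we construct kernels that have the eigenvalue decay of a Sobolev kernel and reproduce a Sobolev space on every equator, yet admit positive cubature rules converging at any prescribed polynomial rate.
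\end{abstract}

\section{Introduction}

This paper examines how much must be known about a kernel on the hypersphere $\S^d$ in order to know the rate of convergence of kernel cubature. \citet{HPOG} identify the native space of a geodesically isotropic kernel through its $d$-Schoenberg sequence $\{b_{m,d}\}$. If
\begin{equation}\label{law}
b_{m,d}\asymp(1+m)^{-1-2\nu},\qquad m\ge0,
\end{equation}
for some $\nu>0$, then the native space is the Sobolev space of order $\beta=\nu+d/2$, and so the least worst case error of an $n$-point rule has order $n^{-\beta/d}$. They establish (\ref{law}) for the Mat\'ern, ${\cal F}$ and generalised Wendland families, by means of hypergeometric formulae for the individual coefficients.

Is control of every coefficient needed for the conclusion about cubature? The upper bound in (\ref{law}) gives the upper bound on the error. The matching lower bound comes from functions spread over all degrees up to about $n^{1/d}$, so one would expect a sufficiently sparse set of degrees to be irrelevant to it. This is true on the circle. We show that it fails in every higher dimension.

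\subsection{Motivation: Spectra and Lower Bounds for Cubature}

For Sobolev spaces the rate $n^{-\beta/d}$ was established on spheres of arbitrary dimension by \citet{Hesse} and \citet{BH}, and on manifolds by \citet{Brandolini}. \citet{KS} proved that optimally weighted random nodes attain it. Beyond the Sobolev scale, \citet{Stepaniuk} obtains matching bounds on $\S^d$ for monotone Fourier coefficients that decay regularly. For equal weights, \citet[Theorem 4.2]{BD} bound the squared error below by a multiple of the smallest Fourier coefficient of degree at most $cn^{1/d}$. On the torus, \citet{KV} give lower bounds for coefficients that are monotone or are sums of convolution squares. The lower bounds just quoted for the sphere give nothing once a coefficient vanishes, and they leave open whether this is a defect of the proofs.

Some sets of degrees matter for reasons of symmetry. If all positive even degrees are absent, two antipodal nodes integrate exactly. On the circle, $k$ equally spaced nodes do so if all positive multiples of $k$ are absent. The effects found here require no such arithmetic structure.

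Our route passes through the spaces $L_r$ with $r<1$. It has been known since \citet{deLeeuw} that spectral analysis fails in these spaces; see also \citet{Aleks07}. \citet{Shapiro} used singular measures to find small sets of characters that span $L_r$ of the circle. Lacunary sets never do so, because the $L_r$ and $L_2$ norms are equivalent on their span \citep[Chapter V]{Zygmund}. For $d\ge2$ we find that sparseness is no obstruction at all.

\subsection{Contribution}

Our results, all for $d\ge2$, are the following.
\begin{description}
\item[A Density Theorem.] Any set of degrees with infinitely many even and infinitely many odd members spans a dense subspace of $L_r(\S^d)$, for $0<r<1$ (Theorem \ref{dense}).
\item[The Admissible Exceptional Sets.] The lower bound in (\ref{law}) can be dropped on a set $T$ of positive degrees, with the rate $n^{-\beta/d}$ still guaranteed, exactly when $T$ has finitely many even members (Theorem \ref{main}). This remains so if all coefficients are required to be positive.
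\item[The Size of the Gain.] For sparse $T$ the improvement on $n^{-\beta/d}$ can be arbitrarily slow (Proposition \ref{sharp}). If (\ref{law}) is kept only on a set of positive lower density in each parity class, the error can be $O(n^{-\alpha})$ for any prescribed $\alpha$. Random nodes are then not rate-optimal (Theorem \ref{fast}). Such acceleration is impossible for kernels that are positive definite on $\S^{d+1}$, and so for kernels projected from the Hilbert sphere (Proposition \ref{spare}).
\end{description}

Section \ref{sec2} fixes notation. Section \ref{sec3} proves the density theorem, and Section \ref{sec4} applies it to cubature. Section \ref{sec5} presents a parametric family with fast cubature, and Section \ref{sec6} lists open questions. The longer proofs are collected in the Appendix.

\section{Background}\label{sec2}

Let $\sigma$ be the uniform probability measure on $\S^d$, let $\theta(x,y)$ be the geodesic distance, and write $\|f\|_r=(\int|f|^r\dd\sigma)^{1/r}$. For $0<r\le1$ the functional $\|\cdot\|_r^r$ is subadditive. Even and odd refer to the map $x\mapsto-x$. We identify a function $p$ with the measure $p\dd\sigma$. The letters $c,C$ denote positive constants that may change from line to line.

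\subsection{Harmonics and Schoenberg Sequences}

Let $\cH_m$ be the space of real spherical harmonics of degree $m$. Its dimension is $N_{m,d}\asymp(1+m)^{d-1}$. Its reproducing kernel in $L_2(\sigma)$ is $Z_m(x,y)=N_{m,d}G_{m,d}(x^\top y)$, where $G_{m,d}$ is the Gegenbauer polynomial of index $(d-1)/2$, normalised so that $|G_{m,d}|\le G_{m,d}(1)=1$ on $[-1,1]$. For a finite signed measure $\mu$ put $\Pi_m\mu=\int Z_m(\cdot,y)\dd\mu(y)$. For a set $T$ of degrees, $V_T$ is the space of finite sums of harmonics with degrees in $T$.

For $a\in\R$ and $0<h\le1$ define
\[
|\!|\!|\mu|\!|\!|_{a,h}^2=\sum_{m=0}^\infty(1+hm)^{2a}\|\Pi_m\mu\|_2^2,
\qquad |\!|\!|\mu|\!|\!|_{a}=|\!|\!|\mu|\!|\!|_{a,1}.
\]
Thus $|\!|\!|\cdot|\!|\!|_{\beta}$ is the norm of the Sobolev space $W_2^\beta(\S^d)$, and $|\!|\!|\cdot|\!|\!|_{-\beta}$ is its dual norm. Throughout, $\nu>0$ and $\beta=\nu+d/2$.

Let $\Psi_d$ be the class of continuous functions $\psi$ with $\psi(0)=1$ for which $\psi(\theta(x,y))$ is positive definite on $\S^d$. By \citet{Schoenberg}, these are the functions
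\[
\psi(\theta)=\sum_{m=0}^\infty b_{m,d}\,G_{m,d}(\cos\theta),\qquad b_{m,d}\ge0,\qquad\sum_{m=0}^\infty b_{m,d}=1.
\]
The Fourier coefficients of $\psi$ with respect to $\sigma$ are $\widehat\psi_m=b_{m,d}/N_{m,d}$. Hence (\ref{law}) says that $\widehat\psi_m\asymp(1+m)^{-2\beta}$.

\begin{mydef}\label{order}
Let $T\subset\{1,2,\dots\}$. We say that $\psi\in\Psi_d$ has \emph{order $\beta$ off $T$} if there are $A_1,A_2>0$ such that
\[
\widehat\psi_m\le A_2(1+m)^{-2\beta}\ \text{ for all } m,\qquad
\widehat\psi_m\ge A_1(1+m)^{-2\beta}\ \text{ for all } m\notin T.
\]
\end{mydef}

\subsection{Discrepancies}

An \emph{$n$-point rule} is a signed measure $\mu=\sum_{i=1}^nw_i\delta_{x_i}$. Its worst case error for a target measure $P$, over the unit ball of the native space of $\psi$, is the kernel discrepancy $D_\psi(\mu,P)$. It is given by
\begin{equation}\label{disc}
D_\psi(\mu,P)^2=\sum_{m=0}^\infty\widehat\psi_m\|\Pi_m(\mu-P)\|_2^2 .
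\end{equation}
We use this formula for arbitrary signed measures, and we write $e_n(\psi,P)$ for the infimum of $D_\psi(\mu,P)$ over all $n$-point rules. Since $|Z_m|\le N_{m,d}$,
\begin{equation}\label{tv}
\widehat\psi_m\|\Pi_m\mu\|_2^2\le b_{m,d}\|\mu\|_{\rm TV}^2,\qquad D_\psi(\mu,P)\le\|\mu-P\|_{\rm TV}.
\end{equation}

\section{Spherical Harmonics in $L_r$ for $r<1$}\label{sec3}

Let $\Sigma_m$ be the cone of finite sums of squares of elements of $\cH_m$. Its members are the variance functions of centred Gaussian random harmonics of degree $m$. Since high frequency waves travel along geodesics, the mass of such a function is spread along great circles when $m$ is large. The next result shows that this constraint is invisible in $L_s$ for $s<1$, because the unwanted mass can be moved into a Kakeya set of small measure.

\begin{prop}\label{profile}
Let $d\ge2$ and $0<s<1$. For every continuous even function $v\ge0$ on $\S^d$,
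\begin{equation}\label{cone}
\lim_{m\to\infty}\ \inf_{u\in\Sigma_m}\|v-u\|_s=0.
\end{equation}
\end{prop}

\begin{proof}
See Appendix \ref{appA}.
\end{proof}

We combine this with an iteration that exploits the concavity of $t^r$, in the manner of the construction of inner functions by \citet{Aleks82}.

\begin{teo}\label{dense}
Let $d\ge2$ and $0<r<1$, and let $T$ be an infinite set of even (respectively odd) degrees. Then the closure of $V_T$ in $L_r(\S^d)$ consists of all even (respectively odd) functions in $L_r(\S^d)$.
\end{teo}

\begin{proof}
Let $\xi,\xi_1,\xi_2,\dots$ be independent standard normal variables. For all real $t$ we have $|1+t|^r\le1+rt-\frac12r(1-r)t^2+C|t|^3$. We can therefore fix $\tau>0$ so small that
\[
\kappa:=\E|1+\tau\xi|^r<1.
\]
Let $f\ne0$ be continuous, with the parity of $T$. By Proposition \ref{profile} there are $m\in T$ and $u=\sum_jY_j^2\in\Sigma_m$ such that
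\[
\int|u-\tau^2f^2|^{r/2}\dd\sigma\le\frac{1-\kappa}{2}\|f\|_r^r .
\]
Put $Y=\sum_j\xi_jY_j\in\cH_m$. For each $x$, the variable $Y(x)$ has the law of $\sqrt{u(x)}\,\xi$. Using $\E|\xi|^r\le1$ and $|\sqrt a-\sqrt b|\le|a-b|^{1/2}$, we obtain
\[
\E\|f+Y\|_r^r\le\int\E\big|f+\tau|f|\xi\big|^r\dd\sigma+\int\big|\sqrt u-\tau|f|\big|^r\dd\sigma
\le\frac{1+\kappa}{2}\|f\|_r^r .
\]
Some realisation of $Y$ satisfies the same bound. The function $f+Y$ is again continuous with the parity of $T$, so the step can be repeated, and $f$ lies in the closure of $V_T$. The theorem follows because continuous functions are dense in $L_r$ and parity is preserved under limits.
\end{proof}

\begin{cor}
Let $d\ge2$ and $0<r<1$. A function $\psi\in\Psi_d$ is strictly positive definite if and only if its native space is dense in $L_r(\S^d)$.
\end{cor}

\begin{proof}
By \citet{CMS}, $\psi$ is strictly positive definite exactly when $b_{m,d}>0$ for infinitely many even and infinitely many odd $m$. In that case Theorem \ref{dense} gives density. Otherwise the even part or the odd part of the native space is finite dimensional, hence closed in $L_r$, and density fails.
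\end{proof}

\section{Kernel Cubature with Exceptional Degrees}\label{sec4}

A kernel whose coefficients vanish on $T$ cannot distinguish the density $1$ from the signed density $1-g$, where $g\in V_T$. We are free to design the rule for whichever of these is easiest to integrate against. The difficulty is controlled by an $L_r$ norm with $r<1$, which Theorem \ref{dense} can make arbitrarily small.

\subsection{Upper and Lower Estimates}

The first estimate is obtained by distributing the nodes according to a power of the density. This device is classical in optimal design \citep{SY,Ritter}.

\begin{prop}\label{upper}
Let $d\ge1$, and define $r\in(0,1)$ by $1/r=1/2+\beta/d$. There is a constant $C_0=C_0(d,\beta)$ such that, for every continuous $p:\S^d\to\R$,
\[
\limsup_{n\to\infty}\ n^{\beta/d}\inf_\mu|\!|\!|\mu-p|\!|\!|_{-\beta}\le C_0\|p\|_r,
\]
where the infimum is over $n$-point rules.
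\end{prop}

The second estimate allows for two kinds of exceptional degree: those on whose span the $L_4$ and $L_2$ norms are comparable, and those that are large compared with $n$.

\begin{prop}\label{lower}
Let $d\ge1$, let $\psi$ have order $\beta$ off $T$, and let $P$ be a probability distribution with density $p\in L_2$. Partition the even members of $T$ into sets $T_1$ and $T_2$, and suppose that $\|g\|_4\le\Lambda\|g\|_2$ for all $g\in V_{T_1\cup\{0\}}$. There is $c_0>0$, depending only on $d$, $\beta$ and $\|p\|_2$, such that
\[
e_n(\psi,P)\ge c_0A_1^{1/2}(\Lambda^4n)^{-\beta/d}
\qquad\text{whenever}\qquad n\sum_{m\in T_2}\frac1m\le c_0 .
\]
\end{prop}

Both propositions are proved in Appendix \ref{appB}.

\subsection{The Admissible Exceptional Sets}

\begin{teo}\label{main}
Let $d\ge2$, $\beta>d/2$ and $T\subset\{1,2,\dots\}$.
\begin{enumerate}
\item Suppose that $T$ has finitely many even members. Then $e_n(\psi,P)\asymp n^{-\beta/d}$ for every $\psi$ of order $\beta$ off $T$ and every probability distribution $P$ with a continuous density.
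\item Suppose that $T$ has infinitely many even members. Then there are numbers $\varepsilon_m>0$, depending only on $d$, $\beta$ and $T$, with the following property. If $\psi$ has order $\beta$ off $T$ and $b_{m,d}\le\varepsilon_m$ for all $m\in T$, then
\[
e_n(\psi,P)=o(n^{-\beta/d})
\]
for $P=\sigma$, and more generally for every $P$ with a continuous even density.
\item If $T$ also has infinitely many odd members, then Statement 2 holds for every $P$ with a continuous density.
\end{enumerate}
\end{teo}

\begin{proof}
By (\ref{disc}) we have $D_\psi(\mu,p)\le A_2^{1/2}|\!|\!|\mu-p|\!|\!|_{-\beta}$. The upper bound in Statement 1 thus follows from Proposition \ref{upper}. The lower bound is Proposition \ref{lower} with $T_2=\emptyset$, since $V_{T_1\cup\{0\}}$ is then finite dimensional.

Let ${\cal P}$ be the space of continuous even functions for Statement 2, and the space of all continuous functions for Statement 3. Let $p_1,p_2,\dots$ be uniformly dense in ${\cal P}$. For $i\le k$, Theorem \ref{dense} provides
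\[
g_{i,k}\in V_{T\cap[k,\infty)}\qquad\text{with}\qquad\|p_i-g_{i,k}\|_r\le1/k,
\]
where $r$ is as in Proposition \ref{upper}. By that proposition there are $n_1<n_2<\cdots$ such that, for all $i\le k$ and $n\ge n_k$, some $n$-point rule $\mu$ satisfies
\[
|\!|\!|\mu-(p_i-g_{i,k})|\!|\!|_{-\beta}\le2C_0k^{-1}n^{-\beta/d}.
\]
Choose $\varepsilon_m>0$ subject to the finitely many conditions
\[
\varepsilon_m\|g_{i,k}\|_2^2\le k^{-2}n_{k+1}^{-2\beta/d},\qquad i\le k\le m.
\]
Every degree $m$ present in $g_{i,k}$ satisfies $m\ge k$ and $\widehat\psi_m\le b_{m,d}\le\varepsilon_m$. Hence $D_\psi(g_{i,k},0)\le k^{-1}n_{k+1}^{-\beta/d}$. For $k\ge i$ and $n_k\le n<n_{k+1}$, the triangle inequality now gives
\[
e_n(\psi,p_i)\le\big(2C_0A_2^{1/2}+1\big)k^{-1}n^{-\beta/d}.
\]
Thus $e_n(\psi,p_i)=o(n^{-\beta/d})$ for each $i$.

For arbitrary $p\in{\cal P}$ we have $e_{2n}(\psi,p)\le e_n(\psi,p_i)+e_n(\psi,p-p_i)$. Since $e_n$ is nonincreasing in $n$, Proposition \ref{upper} gives $\limsup_nn^{\beta/d}e_n(\psi,p)\le C\|p-p_i\|_\infty$ for every $i$. The right-hand side can be made arbitrarily small.
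\end{proof}

\begin{tcolorbox}[title=Remark]
Take any kernel satisfying (\ref{law}), such as a Mat\'ern kernel, and any infinite set $T$ of positive even degrees. On $T$, replace $b_{m,d}$ by $0$ or by $\min(b_{m,d},\varepsilon_m)$, and add the removed mass to $b_{0,d}$. The new kernel has $e_n(\psi,\sigma)=o(n^{-\beta/d})$. With the second choice all of its coefficients are positive.
\end{tcolorbox}

Neither the restriction on the dimension nor the conclusion of Statement 2 can be improved.

\begin{prop}\label{sharp}\
\begin{enumerate}
\item For $d=1$ and $T=\{2,4,8,\dots\}$, every $\psi$ of order $\beta$ off $T$ has $e_n(\psi,\sigma)\asymp n^{-\beta}$.
\item Let $d\ge2$, and let $\omega_n>0$ tend to zero. There is an infinite set $T$ of even degrees such that every $\psi$ of order $\beta$ off $T$ has $e_n(\psi,\sigma)\ge\omega_nn^{-\beta/d}$ for infinitely many $n$.
\end{enumerate}
\end{prop}

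\begin{proof}
Trigonometric polynomials with frequencies in $\{0,2,4,8,\dots\}$ satisfy $\|g\|_4\le\Lambda\|g\|_2$ with an absolute constant \citep[Chapter V]{Zygmund}. Statement 1 therefore follows from Propositions \ref{upper} and \ref{lower}.

For Statement 2 we build $T=\{m_1,m_2,\dots\}$, starting from $m_1=2$ and $n_0=0$. Given $m_1,\dots,m_k$, let $\Lambda_k$ be an admissible value of $\Lambda$ for $T_1=\{m_1,\dots,m_k\}$. Choose $n_k>n_{k-1}$ with $k\omega_{n_k}\le\Lambda_k^{-4\beta/d}$, and then an even number $m_{k+1}\ge\max(2m_k,2n_k/c_0)$. In the resulting set, $n_k\sum_{j>k}1/m_j\le c_0$ for every $k$. Proposition \ref{lower} gives $e_{n_k}(\psi,\sigma)\ge c_0A_1^{1/2}k\,\omega_{n_k}n_k^{-\beta/d}$, which suffices for large $k$.
\end{proof}

\section{A Parametric Family with Arbitrarily Fast Cubature}\label{sec5}

\subsection{Banded Kernels}

For an integer $q\ge3$, let $B_q$ be the set of integers in $\bigcup_{j\ge0}[q^j,2q^j]$. Its even members and its odd members both have positive lower density. Define $\psi_{\nu,q}\in\Psi_d$ by
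\[
b_{m,d}=c_{\nu,q}\begin{cases}(1+m)^{-1-2\nu},&m\in B_q,\\ e^{-m},&m\notin B_q,\end{cases}
\]
where $c_{\nu,q}$ is a normalising constant. All the coefficients are positive. The first statement below says that two natural tests of smoothness do not distinguish this kernel from a Mat\'ern kernel with the same $\nu$.

\begin{teo}\label{fast}
Let $d\ge2$, $\nu>0$ and $\beta=\nu+d/2$.
\begin{enumerate}
\item For every $q$, the $k$th largest eigenvalue of the kernel on $L_2(\S^d)$ is of exact order $k^{-2\beta/d}$. Moreover $b_{m,d-1}\asymp(1+m)^{-1-2\nu}$, so that the restriction of the kernel to any equator reproduces $W_2^{\beta-1/2}(\S^{d-1})$.
\item For every $\alpha>0$ there is $q_0=q_0(d,\nu,\alpha)$ such that, for $q\ge q_0$,
\[
e_n(\psi_{\nu,q},P)=O(n^{-\alpha})
\]
for every probability distribution $P$ with a positive $C^\infty$ density. This bound is attained by rules with nonnegative weights.
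\item If the nodes of an $n$-point rule $\mu$ have mutual distances at least $\delta\in(0,1]$, then $D_{\psi_{\nu,q}}(\mu,\sigma)\ge c\,n^{-1/2}\delta^\nu$, where $c=c(d,\nu,q)$.
\end{enumerate}
\end{teo}

\begin{proof}
See Appendix \ref{appC}.
\end{proof}

\begin{tcolorbox}[title=Consequence for the Choice of Nodes]
By Statement 3, quasi-uniform nodes cannot improve on $n^{-\beta/d}$, whatever the weights. Independent uniform nodes are $n^{-3/d}$-separated with probability $1-O(1/n)$, and then cannot improve on $n^{-1/2-3\nu/d}$. Neither exponent depends on $q$. Hence the rate-optimality of random nodes \citep{KS} does not extend from Sobolev kernels to isotropic kernels with the same eigenvalue decay.
\end{tcolorbox}

\subsection{Kernels Projected from Higher Dimensions}

One spare dimension of positive definiteness rules out such examples. The next result applies in particular to the Hilbert sphere kernels, on which the projection operator of \citet{HPOG} acts.

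\begin{prop}\label{spare}
Let $d\ge2$, and let $\psi\in\Psi_{d+1}$ have order $\beta$ off $T$ as a member of $\Psi_d$. Suppose that the even integers outside $T$ have positive lower density. Then $e_n(\psi,P)\asymp n^{-\beta/d}$ for every probability distribution $P$ on $\S^d$ with a continuous density.
\end{prop}

\begin{proof}
See Appendix \ref{appC}.
\end{proof}

\section{Discussion}\label{sec6}

For $d\ge2$, the degree-by-degree lower bound in (\ref{law}) cannot be waived on any infinite set of even degrees without losing the exact rate of cubature. Knowledge of the eigenvalue decay and of the native spaces on all equators gives no lower bound with an exponent depending only on $d$ and $\beta$.

Several questions remain open. The rules in Statement 2 of Theorem \ref{main} have signed weights, and we do not know for which $T$ nonnegative weights suffice. Our proof gives no explicit rate for a specific set such as $T=\{2,4,8,\dots\}$. Finally, the theorem classifies exceptional sets rather than individual kernels. It does not decide what happens when the coefficients on $T$ lie between $\varepsilon_m$ and the power law.

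\appendix

\section{Results on Sums of Squares of Harmonics}\label{appA}

Fix $d\ge2$ and $0<s<1$. Let $\cC$ be the set of nonnegative $v\in L_1(\S^d)$ that satisfy (\ref{cone}). It is a rotation invariant convex cone. It contains every integrable $L_s$-limit of its members, and in particular it is closed in $L_1$.

Write $\ell_\gamma$ for the uniform probability measure on a great circle $\gamma$. The first lemma is an easy relative of the description of quantum limits on spheres by \citet{JZ}.

\begin{lemma}\label{beams}
Let $\gamma$ be a random great circle. If the measure $\E\,\ell_\gamma$ has a density $v$, then $v\in\cC$.
\end{lemma}

\begin{proof}
Let $a,b$ be an orthonormal basis of the plane of $\gamma$. The polynomial $(a^\top x+{\rm i}\,b^\top x)^m$ is harmonic. Hence the probability density
\[
k_{m,\gamma}(x)=c_m\big((a^\top x)^2+(b^\top x)^2\big)^m
\]
is a sum of two squares from $\cH_m$. As $m\to\infty$ it concentrates on $\gamma$, and it is invariant under rotations of the plane of $\gamma$. It therefore converges weakly to $\ell_\gamma$.

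The members of $\Sigma_m$ are the positive semidefinite quadratic forms in a basis of $\cH_m$, so $\Sigma_m$ is stable under averaging. Thus $u_m=\E\,k_{m,\gamma}$ lies in $\Sigma_m$, and $u_m\to v$ weakly as measures.

For a continuous probability density $\chi$ on $SO(d+1)$ put $(\chi*u)(x)=\int\chi(R)u(R^{-1}x)\dd R$, where $\mathrm{d}R$ is normalised Haar measure. This operator preserves $\Sigma_m$, and it is an integral operator on $\S^d$ with a continuous kernel. Hence $\chi*u_m\to\chi*v$ pointwise and boundedly, so $\chi*v\in\cC$. As $\chi$ concentrates at the identity, $\chi*v\to v$ in $L_1$.
\end{proof}

Arranging wave packets along a Kakeya set is the idea of \citet{Fefferman}. The family of lines below is a version of the binary construction found in \citet{Keich} and \citet{Wolff}.

\begin{lemma}\label{kakeya}
Let $o=(1,0,\dots,0)$. For every $\delta>0$ there is $g\in\cC$ with $\int g\dd\sigma=1$ that vanishes outside the caps of radius $\delta$ about $\pm o$.
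\end{lemma}

\begin{proof}
Almost every antipodal pair can be written uniquely as $\pm X/|X|$, where
\[
X=(t,y,z,1),\qquad t,y\in\R,\quad z\in\R^{d-2}.
\]
The variable $z$ is absent if $d=2$. We describe even sets and even measures in these coordinates. Straight lines correspond to great circles, and $\sigma$ has density $c_d|X|^{-d-1}$.

Fix $M\ge1$. For $N\ge1$ put $\Delta=2M/N$ and $t_i=-M+i\Delta$, for $0\le i\le N$. Let $\epsilon_1,\dots,\epsilon_N\in\{0,1\}$, $U\in[0,1]$ and $z\in[0,1]^{d-2}$ be independent and uniformly distributed. Let $\gamma$ be the great circle given by the line $X(t)=(t,y(t),z,1)$, where
\[
My(t)=\sum_{i=1}^N\epsilon_i2^{-i}(t-t_i)+2^{-N}U .
\]
Along this line $\ell_\gamma=w(t)\dd t$, where $w=|X\wedge X'|/(\pi|X|^2)$. Since $X'=(1,y',0,0)$ with $|y'|\le1$, we have $1/(\pi|X|^2)\le w\le1$.

The variable $y(t)$ has a density $\phi_{N,t}$. It follows that
\begin{equation}\label{dom}
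\E\,\ell_\gamma\le\phi_{N,t}(y)\,{\bf 1}_{[0,1]^{d-2}}(z)\dd t\dd y\dd z .
\end{equation}
So $\E\,\ell_\gamma$ has a probability density $v_N$ with respect to $\sigma$, and $v_N\in\cC$ by Lemma \ref{beams}. We examine $v_N$ in three regions.

\emph{The region $|t|\ge M$.} Here $|y(t)|\le3|t|/M$, and the last $d-1$ coordinates of $X(t)$ lie between $0$ and $1\le|t|/M$. Hence $v_N$ vanishes in this region outside the caps of radius $C_d/M$ about $\pm o$. We take $M$ so large that $C_d/M\le\delta$.

\emph{The region $|t|<M$.} Let $t_{k-1}<t\le t_k$. Once $\epsilon_1,\dots,\epsilon_k$ are fixed, $My(t)$ lies in an interval of length at most
\[
\sum_{i>k}2^{-i}(i-k+1)\Delta+2^{-N}\le3\cdot2^{-k}\Delta+2^{-N}.
\]
The support of $\phi_{N,t}$ therefore has measure at most $3\Delta+2^{k-N}$. For fixed $t$ this tends to zero as $N\to\infty$, because $N-k\ge(M-t)/\Delta-1$. By (\ref{dom}) and bounded convergence,
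\begin{equation}\label{small}
\sigma\{v_N>0,\ |t|<M\}\longrightarrow0 .
\end{equation}

\emph{The region $\Omega=\{M+1\le t\le M+2\}$.} Here the numbers $t-t_i$ decrease with $i$ and are at least $1$. If two digit sequences first differ at index $i$, the corresponding values of $\sum_j\epsilon_j2^{-j}(t-t_j)$ differ by at least
\[
(t-t_i)\Big(2^{-i}-\sum_{j=i+1}^N2^{-j}\Big)\ge2^{-N}.
\]
So $My(t)$ is uniformly distributed on $2^N$ non-overlapping intervals of length $2^{-N}$, and $\phi_{N,t}\le M$. Also $|X(t)|$ is bounded in this region, independently of $N$. By (\ref{dom}) and the lower bound on $w$, there are $c,C$ independent of $N$ such that
\begin{equation}\label{big}
v_N\le C\ \text{ on }\Omega,\qquad\int_\Omega v_N\dd\sigma\ge c .
\end{equation}

By (\ref{small}), along a subsequence $v_N\to0$ almost everywhere on $\{|t|<M\}$. The theorem of \citet{Komlos} states that a bounded sequence in $L_1$ has a subsequence whose Ces\`aro means converge almost everywhere to an integrable function. Apply it to our subsequence, and call the limit $g$. The means belong to $\cC$ and are bounded in $L_1$. As $s<1$, uniform integrability shows that they converge to $g$ in $L_s$. Hence $g\in\cC$.

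By the analysis of the first two regions, $g$ vanishes almost everywhere outside the two caps. By (\ref{big}) and bounded convergence, $\int_\Omega g\dd\sigma\ge c$. It remains to normalise $g$.
\end{proof}

\subsection*{Proof of Proposition \ref{profile}}

\begin{proof}
With $g$ as in Lemma \ref{kakeya}, put
\[
v_\delta(x)=\int_{SO(d+1)}v(Ro)\,g(R^{-1}x)\dd R .
\]
This is an $L_1$-valued integral of members of the closed convex cone $\cC$, so $v_\delta\in\cC$. For every $x$ we have $\int g(R^{-1}x)\dd R=1$, and the integrand vanishes unless $Ro$ is within $\delta$ of $\pm x$. Since $v$ is even and continuous, $v_\delta\to v$ uniformly as $\delta\to0$. Therefore $v\in\cC$.
\end{proof}

\section{Results on the Worst Case Error}\label{appB}

\subsection*{Proof of Proposition \ref{upper}}

\begin{proof}
We transfer all functions to the faces of the cube $[-1,1]^{d+1}$ by radial projection, whose Jacobian is bounded above and below. For a $d$-dimensional cube $Q$ in a face, let $|Q|$ be its volume and $|f|_{\beta,Q}$ the Sobolev--Slobodeckij seminorm of order $\beta$. The squares of these seminorms are superadditive over non-overlapping cubes. Their sum over the faces is at most $C|\!|\!|f|\!|\!|_\beta^2$.

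Fix $k_0$ points of the unit cube that are unisolvent for polynomials of degree less than $\beta$. For a cube $Q'$ of side $h$, let $If$ be the interpolant of $f$ at the corresponding points of $Q'$. The Bramble--Hilbert lemma, in the fractional form of \citet{DS}, together with the Sobolev embedding and scaling, gives
\begin{equation}\label{BHl}
\|f-If\|_{L_2(Q')}\le Ch^\beta|f|_{\beta,Q'} .
\end{equation}

Partition the faces into congruent cubes $Q$, fix $\epsilon>0$, and put
\[
a_Q=\epsilon+\max_Q|p|,\qquad S=\sum_Qa_Q^r|Q| .
\]
Subdivide each $Q$ into congruent cubes of side $h_Q$, chosen so that $h_Q^{-d}\sim na_Q^r/(2k_0S)$ as $n\to\infty$. Let $If$ be the piecewise interpolant, and define $\mu$ by $\int f\dd\mu=\int(If)\,p\dd\sigma$. This rule has at most $k_0\sum_Q|Q|h_Q^{-d}\sim n/2$ nodes.

By (\ref{BHl}) and the Cauchy--Schwarz inequality,
\[
\Big|\int(f-If)\,p\dd\sigma\Big|\le C\sum_Qa_Q|Q|^{1/2}h_Q^\beta|f|_{\beta,Q}
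\le C\Big(\sum_Qa_Q^2|Q|h_Q^{2\beta}\Big)^{1/2}|\!|\!|f|\!|\!|_\beta .
\]
Since $2-2r\beta/d=r$, the last sum is asymptotic to $S(2k_0S/n)^{2\beta/d}$. The upper limit in the proposition is therefore at most $CS^{1/2+\beta/d}=CS^{1/r}$. As the partition is refined and $\epsilon\to0$, the sum $S$ tends to a limit not exceeding $C\|p\|_r^r$.
\end{proof}

\subsection*{Proof of Proposition \ref{lower}}

\begin{proof}
Constants $C$ in this proof depend only on $d$ and $\beta$. Let $\partial^I$ denote an ordered product of $|I|$ of the rotation fields $x_i\partial_j-x_j\partial_i$, $i<j$. These fields are skew-adjoint, they preserve each $\cH_m$, and their squares sum to the Laplace--Beltrami operator. Hence $\sum_{|I|=j}\|\partial^IY\|_2^2=(m(m+d-1))^j\|Y\|_2^2$ for $Y\in\cH_m$. For each integer $k\ge0$ it follows that, uniformly in $0<h\le1$,
\begin{equation}\label{fields}
|\!|\!|f|\!|\!|_{k,h}\asymp\sum_{|I|\le k}h^{|I|}\|\partial^If\|_2 .
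\end{equation}

Let $\mu$ be an $n$-point rule and let $\mu^{\rm e}$ be its even part, which has at most $2n$ atoms. For $0<h\le1$, mollify at scale $h$ the indicator of the $h$-neighbourhood of these atoms. This gives a smooth function $\chi_h$ that equals $1$ at the atoms and satisfies
\[
\sigma({\rm supp}\,\chi_h)\le Cnh^d,\qquad|\partial^I\chi_h|\le Ch^{-|I|}\quad\text{for }|I|\le\lceil\beta\rceil .
\]

\emph{Degrees in $T_1\cup\{0\}$.} Let $g'\in V_{T_1\cup\{0\}}$. Each $\partial^Ig'$ lies in the same space, so H\"older's inequality gives
\[
\|\partial^Ig'\|_{L_2({\rm supp}\,\chi_h)}\le C\Lambda(nh^d)^{1/4}\|\partial^Ig'\|_2 .
\]
By the Leibniz rule and (\ref{fields}),
\begin{equation}\label{T1}
|\!|\!|\chi_hg'|\!|\!|_{k,h}\le C\Lambda(nh^d)^{1/4}|\!|\!|g'|\!|\!|_{k,h}
\end{equation}
for $k=0$ and $k=\lceil\beta\rceil$. By interpolation between weighted $\ell_2$ spaces, (\ref{T1}) also holds with $\beta$ in place of $k$.

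\emph{Degrees in $T_2$.} For $Y\in\cH_m$ with $m\ge1$, we have
\[
\|\partial^IY\|_\infty\le N_{m,d}^{1/2}\|\partial^IY\|_2\le Cm^{|I|+(d-1)/2}\|Y\|_2 .
\]
So (\ref{fields}) gives $|\!|\!|\chi_{1/m}Y|\!|\!|_{\lceil\beta\rceil,1/m}\le C(n/m)^{1/2}\|Y\|_2$. Since $1+hl\le(1+hm)(1+l/m)$ for all $l\ge0$, we deduce that
\begin{equation}\label{T2}
|\!|\!|\chi_{1/m}Y|\!|\!|_{\beta,h}\le C(n/m)^{1/2}|\!|\!|Y|\!|\!|_{\beta,h} .
\end{equation}

\emph{Duality.} Let $E=\{0\}\cup T_1\cup T_2$. Write $g\in V_E$ as $g'+\sum_{m\in T_2}\Pi_mg$, and put
\[
\widetilde g=\chi_hg'+\sum_{m\in T_2}\chi_{1/m}\Pi_mg .
\]
Then $\widetilde g=g$ at the atoms of $\mu^{\rm e}$. By (\ref{T1}), (\ref{T2}) and the Cauchy--Schwarz inequality, $|\!|\!|\widetilde g|\!|\!|_{\beta,h}\le\epsilon|\!|\!|g|\!|\!|_{\beta,h}$, where
\[
\epsilon=C\Lambda(nh^d)^{1/4}+C\Big(n\sum_{m\in T_2}\frac1m\Big)^{1/2}.
\]
Take $h=c_1(\Lambda^4n)^{-1/d}$. If $c_0$ and $c_1$ are small enough in terms of $d$, $\beta$ and $\|p\|_2$, then $h\le1$ and $\epsilon\le1/(2\|p\|_2+3)$.

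Write $|\!|\!|\mu^{\rm e}|\!|\!|_{-\beta,h}^2=a^2+b^2$ with $a,b\ge0$, where $a^2$ collects the degrees in $E$ and $b^2$ the other even degrees. Both are finite because $\beta>d/2$. For $g\in V_E$,
\[
\Big|\int g\dd\mu^{\rm e}\Big|=\Big|\int\widetilde g\dd\mu^{\rm e}\Big|\le\epsilon(a+b)|\!|\!|g|\!|\!|_{\beta,h}.
\]
Taking the supremum over $g$ gives $a\le\epsilon(a+b)$. Since $0\in E$, it follows that
\[
b\ge(2\|p\|_2+2)\,a\ge(2\|p\|_2+2)\,|\mu(\S^d)| .
\]
If $|\mu(\S^d)|\le1/2$, the term $m=0$ of (\ref{disc}) gives $D_\psi(\mu,P)\ge A_1^{1/2}/2$. Otherwise $b\ge\|p\|_2+1$. For even $m\notin E$ we have $\widehat\psi_m\ge A_1h^{2\beta}(1+hm)^{-2\beta}$, and therefore
\[
D_\psi(\mu,P)\ge A_1^{1/2}h^\beta(b-\|p\|_2)\ge A_1^{1/2}h^\beta .
\]
In both cases the claim follows after decreasing $c_0$.
\end{proof}

\section{Results on Banded and Projected Kernels}\label{appC}

We need the size of the coefficients that connect consecutive dimensions. For $d\ge2$,
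\begin{equation}\label{conn}
G_{l,d}=\sum_{\substack{0\le m\le l\\ l-m\ {\rm even}}}c_{l,m}G_{m,d-1},\qquad
c_{l,m}\asymp\frac{1}{\sqrt{(1+l-m)(1+l)}}\Big(\frac{1+m}{1+l}\Big)^{d-2}.
\end{equation}
Indeed, put $k=(l-m)/2$ and $\lambda=(d-1)/2$. Gegenbauer's connection formula, or for $d=2$ the cosine expansion of the Legendre polynomials \citep[18.18.16 and 18.5.11]{NIST}, gives
\[
c_{l,m}=\frac{(1/2)_k}{k!}\,\frac{(\lambda)_{l-k}}{(\lambda+1/2)_{l-k}}\,\frac{l!}{(2\lambda)_l}\,N_{m,d-1},
\]
where $(\cdot)_k$ is the Pochhammer symbol. Stirling's formula yields (\ref{conn}). For $\psi\in\Psi_d$ it follows that $b_{m,d-1}=\sum_lc_{l,m}b_{l,d}$, the sum being over $l\ge m$ with the parity of $m$.

\subsection*{Theorem \ref{fast}, Statement 1}

\begin{proof}
Constants here may depend on $q$. The eigenvalues are the $\widehat\psi_m$, with multiplicities $N_{m,d}$. They satisfy $\widehat\psi_m\le C(1+m)^{-2\beta}$, which gives the upper bound. The band $[q^j,2q^j]$ supplies at least $cq^{jd}$ eigenvalues of size at least $cq^{-2\beta j}$, which gives the lower bound.

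By (\ref{conn}),
\[
b_{m,d-1}\le C\sum_{l\ge m}(1+l-m)^{-1/2}(1+l)^{-3/2-2\nu}\le C(1+m)^{-1-2\nu}.
\]
Conversely, choose $j$ with $1+m\le q^j<q(1+m)$. At least $q^j/2$ integers $l\in[q^j,2q^j]$ have the parity of $m$. Each of them contributes at least $c(1+m)^{-2-2\nu}$ to $b_{m,d-1}$.
\end{proof}

\subsection*{Theorem \ref{fast}, Statement 2}

We annihilate the bands one at a time, by splitting each atom of the current rule into a cluster with rapidly decaying weights. As with a Riesz product, the resulting measure has spectral gaps and is highly concentrated. We then keep only its largest atoms, using Stechkin's estimate from nonlinear approximation \citep[see][]{DeVore}.

\begin{proof}
Choose an integer $K\ge\alpha(d+2)/\nu$. Define $s$ by $1/s=d+2+\nu K$, and choose an integer $k$ with $2ks>d+1$. None of these depends on $q$.

\emph{Step 1: the splitting operators.} Constants in this step depend only on $d$, $k$ and $s$. Let $L_j=\lceil q^j/k\rceil$, and let
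\[
\Phi_j(x,y)=c_j\left(\frac{\sin(L_j\theta/2)}{\sin(\theta/2)}\right)^{2k},\qquad\theta=\theta(x,y),
\]
be the Jackson kernel, normalised by $\int\Phi_j(x,y)\dd\sigma(y)=1$. It is a polynomial in $x^\top y$ of degree $k(L_j-1)<q^j$. The quotient of sines has modulus at most $\min(L_j,\pi/\theta)$, and it is at least $2L_j/\pi$ for $\theta\le1/L_j$. Hence
\begin{equation}\label{jackson}
0\le\Phi_j(x,y)\le Cq^{jd}(1+q^j\theta)^{-2k}.
\end{equation}
By the Funk--Hecke formula, $\Phi_j$ acts on $\cH_m$ as multiplication by
\[
\varphi_j(m)=\int\Phi_j(x,y)G_{m,d}(x^\top y)\dd\sigma(y).
\]
Bernstein's inequality gives $0\le1-G_{m,d}(\cos\theta)\le m\theta$. Together with (\ref{jackson}) and the bound on the degree, this shows that
\begin{equation}\label{mult}
0\le1-\varphi_j(m)\le Cmq^{-j},\qquad\varphi_j(m)=0\ \text{ for }m\ge q^j .
\end{equation}

\citet{BRV} proved that for every $N\ge C_dt^d$ there is a spherical $t$-design with $N$ points whose mutual distances are at least $c_dN^{-1/d}$. Let $X_j$ be such a design with $t=3q^j$ and $|X_j|\asymp q^{jd}$. Define
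\[
\cM_j\mu=\frac1{|X_j|}\sum_{y\in X_j}\Big(\int\Phi_j(x,y)\dd\mu(x)\Big)\delta_y .
\]
If $Y\in\cH_m$ and $m\le2q^j$, the design integrates $\Phi_j(x,\cdot)Y$ exactly. Therefore
\begin{equation}\label{exact}
\Pi_m\cM_j\mu=\varphi_j(m)\,\Pi_m\mu,\qquad m\le2q^j .
\end{equation}
In particular, $\cM_j$ maps probability measures to probability measures.

For a finitely supported measure $\mu\ge0$ put $[\mu]=\sum_x\mu(\{x\})^s$. By (\ref{jackson}), the separation of $X_j$ and the inequality $2ks>d$,
\[
\sum_{y\in X_j}\Big(\frac{\Phi_j(x,y)}{|X_j|}\Big)^s\le C\sum_{y\in X_j}\big(1+q^j\theta(x,y)\big)^{-2ks}\le H,
\]
where $H\ge3$ is independent of $x$, $j$ and $q$. Subadditivity of $t^s$ gives
\begin{equation}\label{growth}
[\cM_j\mu]\le H[\mu].
\end{equation}
We set $q_0=H^K$ and assume $q\ge q_0$. From now on constants may depend on $q$ and on the density $p$ of $P$, but not on the index $i$ introduced next.

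\emph{Step 2: an accurate measure.} Let $i$ be a large integer. Put $J=Ki$, $\ell=q^{i/2}$ and $\rho(m)=\prod_{j=i}^J\varphi_j(m)$. By (\ref{mult}), $\rho(0)=1$ and $1-Cq^{-i/2}\le\rho(m)\le1$ for $m\le\ell$. Define
\[
\widetilde p=\sum_{m\le\ell}\frac{\Pi_mp}{\rho(m)},\qquad\mu=\cM_J\cM_{J-1}\cdots\cM_i\,\widetilde p .
\]
As $p$ is smooth, $\|\Pi_mp\|_\infty$ decays faster than any power of $m$. Hence $\widetilde p\to p$ uniformly as $i\to\infty$. For large $i$ it follows that $\widetilde p$ is a probability density and $\mu$ is a probability measure.

By (\ref{exact}), $\Pi_m\mu=\Pi_mp$ for $m\le\ell$, and $\Pi_m\mu=0$ for $\ell<m\le2q^i$. If $q^j\le m\le2q^j$ with $i<j\le J$, then $\cM_j$ annihilates the component of degree $m$, by (\ref{mult}) and (\ref{exact}). The later operators keep it zero, again by (\ref{exact}). Thus $\Pi_m\mu=0$ for all $m\in B_q$ with $\ell<m\le2q^J$. From (\ref{disc}) and (\ref{tv}) we get
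\[
D_{\psi_{\nu,q}}(\mu,P)^2\le\sum_{m>\ell}\|\Pi_mp\|_2^2+4\sum_{m>\ell,\ m\notin B_q}b_{m,d}+4\sum_{m>2q^J}b_{m,d}\le Cq^{-2\nu Ki},
\]
because the first two sums decay faster than any power of $\ell$.

\emph{Step 3: discarding small atoms.} We have $[\cM_i\widetilde p]\le|X_i|$. So (\ref{growth}) and $q\ge H^K$ give
\[
[\mu]\le Cq^{di}H^{Ki}\le Cq^{(d+1)i}.
\]
The $l$th largest weight of $\mu$ is at most $([\mu]/l)^{1/s}$. Keep the $n=q^{(d+2)i}$ largest atoms. The discarded mass is at most
\[
C[\mu]^{1/s}n^{1-1/s}\le Cq^{(d+2)i-i/s}=Cq^{-\nu Ki}.
\]
By (\ref{tv}), the remaining nonnegative $n$-point rule has discrepancy at most $Cq^{-\nu Ki}\le Cn^{-\alpha}$. These values of $n$ form a geometric progression, so the bound extends to all $n$.
\end{proof}

\subsection*{Theorem \ref{fast}, Statement 3}

\begin{proof}
Fix a nonzero smooth function $\eta:\R\to[0,1]$ supported in $[1,2]$, and put $F_L=\sum_m\eta(m/L)Z_m$. Then $F_L(x,x)\ge cL^d$ for large $L$. The localisation theorem of \citet{NPW} gives
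\[
|F_L(x,y)|\le CL^d\big(1+L\theta(x,y)\big)^{-d-1}.
\]
For $\delta$-separated nodes this implies $\sum_{j\ne i}|F_L(x_i,x_j)|\le CL^d(L\delta)^{-d-1}$.

Let $L$ be the least power of $q$ for which $L\delta$ exceeds a sufficiently large constant. By diagonal dominance, with $W=\sum_iw_i$,
\[
\sum_{L\le m\le2L}\|\Pi_m\mu\|_2^2\ge\sum_{i,j}w_iw_jF_L(x_i,x_j)\ge cL^d\sum_iw_i^2\ge cL^dW^2/n .
\]
These degrees lie in $B_q$, and $L\le Cq/\delta$. Hence (\ref{disc}) gives
\[
D_{\psi_{\nu,q}}(\mu,\sigma)^2\ge b_{0,d}(W-1)^2+c\,\delta^{2\nu}W^2/n\ge c\,\delta^{2\nu}/n .\qedhere
\]
\end{proof}

\subsection*{Proof of Proposition \ref{spare}}

\begin{proof}
We use (\ref{conn}) with $d+1$ in place of $d$. Fix $Q\ge2$, and let $l\ge m\ge1$ have the same parity. Treating the cases $l\le2Qm$ and $l>2Qm$ separately, we find
\[
\sum_{m\le m'\le\min(l,Qm)}(1+l-m')^{-1/2}\le C_Q\,m\,(1+l)^{-1/2}\le C_Q\,m\,(1+l-m)^{-1/2}.
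\]
Hence $\sum_{m'}c_{l,m'}\le C_Q\,m\,c_{l,m}$, where $m'$ runs over the integers in $[m,\min(l,Qm)]$ with the parity of $m$. Multiplying by $b_{l,d+1}\ge0$ and summing over $l$ gives
\[
b_{m,d}\ge\frac{1}{C_Q\,m}\sum_{\substack{m\le m'\le Qm\\ m'-m\ {\rm even}}}b_{m',d}.
\]
By the density assumption we can fix $Q$ so that, for all large $m$, the interval $[m,Qm]$ contains at least $m$ even integers outside $T$. Then $b_{m,d}\ge c(1+m)^{-1-2\nu}$ for all large even $m$. Thus $\psi$ has order $\beta$ off a set with finitely many even members, and Statement 1 of Theorem \ref{main} applies.
\end{proof}

\end{document}
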